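# Admissibility of the posterior variance as an estimator of loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_d(\theta,I_d)$, and let $\hat\theta_\pi$ be the posterior mean for a possibly improper prior $\pi$ with marginal density $m$. We determine when the posterior variance is an admissible estimator of the loss $\|\hat\theta_\pi-\theta\|^2$, which gives a counterpart for loss estimation of Brown's 1971 theorem. For two broad classes of priors, with no symmetry assumed, admissibility holds if and only if $\Delta u+u^2/m\le 0$ has no nonzero solution on $\mathbb R^d$. The answer is the same for squared error, entropy and Rukhin-type second-stage losses. It yields exact integral tests, including one that covers every superharmonic prior. Two features have no analogue in Brown's theory. Decay of the prior in a single cone of directions can suffice for admissibility. Also, some regularity is indispensable: we give two priors whose marginals agree to a relative error of $3\times10^{-8}$, and only one of them has an admissible posterior variance.

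## 1 Introduction

A posterior mean is usually reported together with the posterior variance, as a measure of its error. When the prior is improper, neither report need be admissible. For the estimate itself, and for $X\sim N_d(\theta,I_d)$, the question was answered by Brown (1971). If the marginal density $m$ has a bounded logarithmic gradient, the posterior mean is admissible exactly when the diffusion generated by $\Delta+\nabla\log m\cdot\nabla$ is recurrent. For spherically symmetric priors, this means $\int^\infty r^{1-d}m(r)^{-1}dr=\infty$. See Johnstone (2019) for a review, and Roshka (2026) for recent work without symmetry.

Much less is known about the report of error. Johnstone (1988) showed that the flat-prior estimator $d$ of $\|X-\theta\|^2$ is admissible under squared error if and only if $d\le4$. Lele (1993) obtained sufficient conditions for admissibility by adapting the method of Brown and Hwang (1982). Fourdrinier and Strawderman (2003) gave a sufficient condition for inadmissibility in terms of a differential inequality. Further dominance results can be found in Fourdrinier and Wells (2012) and Matsuda (2022). Allard and Marchand (2023) studied the pair formed by a Bayes estimator and its posterior expected loss, proved minimaxity results for several second-stage losses, and asked how Johnstone's threshold depends on the second-stage loss. We know of no necessary and sufficient condition for a general class of priors.

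We obtain such a condition. For the priors that we call regular, the posterior variance is admissible if and only if

$$\Delta u+\frac{u^2}{m}\le 0\quad\text{on }\mathbb R^d \tag{1}$$

has no nonzero solution. That a solution produces an improvement is essentially the observation of Fourdrinier and Strawderman. Our main task is the converse, since an arbitrary dominating estimator satisfies only an averaged inequality, and the averaging does not commute with the operator involved. For spherically symmetric priors and $d\ge3$, the criterion reduces to $\int^\infty r^{3-d}m(r)^{-1}dr=\infty$, which is Brown's test with the dimension lowered by two. Without symmetry, the two theories behave quite differently.

Section 2 introduces the losses and a basic inequality. Section 3 proves the characterization. Section 4 turns it into explicit tests and gives examples. Section 5 deals with priors that are not regular: it gives a general growth condition for admissibility, and shows that the characterization can fail. Two technical proofs are placed in the Appendix.

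## 2 Definitions and preliminary results

Write $\varphi_t$ for the $N_d(0,tI_d)$ density, $\varphi=\varphi_1$, and $\langle x\rangle=(1+\|x\|^2)^{1/2}$. The ball with centre $y$ and radius $r$ is $B(y,r)$, and $B_r=B(0,r)$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

We observe $X\sim N_d(\theta,I_d)$ with $\theta\in\mathbb R^d$. A prior is a nonzero measure $\pi$ whose marginal $m=m_\pi=\varphi*\pi$ is finite. The first-stage estimator, its loss and the posterior expected loss are

$$\hat\theta_\pi(x)=x+\nabla\log m(x),\qquad L=\|\hat\theta_\pi(x)-\theta\|^2,\qquad \hat L_\pi(x)=\operatorname{tr}\operatorname{Cov}(\theta|x)=d+\Delta\log m(x).$$

**Throughout, $\pi$ satisfies Brown's boundedness condition**

$$K=\sup_x\|\hat\theta_\pi(x)-x\|<\infty. \tag{B}$$

**Definition 1.** The class $\mathcal W$ consists of the second-stage losses

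$$W(L,\hat L)=h'(\hat L)(L-\hat L)+h(\hat L)-h(L),$$

where either $h(a)=-a^2$, or $h\in C^2(0,\infty)$ with $h'>0$, $h''<0$ and $h(a)=O(|\log a|)$ as $a\downarrow0$. In the second case, estimates take values in $(0,\infty)$.

The first choice is squared error. The choice $h=\log$ gives the scale invariant entropy loss $L/\hat L-\log(L/\hat L)-1$. Up to the term $h(L)$, which affects no comparison, increasing $h$ gives the losses of Rukhin (1988) with the first stage held fixed. Admissibility refers to the risk $R(\theta,\hat L)=\mathbb E_\theta W(L,\hat L(X))$.

The following consequences of (B) are proved in the Appendix.

**Lemma 1.**

**(a)** We have $m(x+z)\le e^{K\|z\|}m(x)$, $|\partial^\alpha m|\le C_\alpha m$ for every $\alpha$, and $\sup_x\mathbb E(e^{A\|\theta-x\|}|x)<\infty$ for every $A$.

**(b)** For some $r_0\ge1$, $\pi(B(x,r_0))\asymp m(x)$. Hence $c\,\pi(B_{r/2})\le\int_{B_r}m\le C\pi(B_{2r})$ for large $r$.

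**(c)** We have $c\le\hat L_\pi\le C$, and $\hat L_\pi$ has bounded risk for each $W\in\mathcal W$.

Put $q_\theta(x)=\varphi(x-\theta)/m(x)$. Since $\nabla\log q_\theta=\theta-\hat\theta_\pi$ and $\Delta\log q_\theta=-\hat L_\pi$,

$$\Delta q_\theta=(L-\hat L_\pi)\,q_\theta. \tag{2}$$

To treat all of $\mathcal W$ at once, we use the convex function

$$\Psi(t)=\frac{t^2}{1+\max(t,0)}.$$

It increases on $[0,\infty)$, and satisfies $\Psi(|t|)\le\Psi(t)\le t^2$ and $\Psi(\lambda t)\ge\min(\lambda,\lambda^2)\Psi(t)$ for $\lambda>0$. So, for any probability density $k$ with $k*m\asymp m$, Jensen's inequality gives

$$k*\{m\Psi(g)\}\ \ge\ c\,m\,\Psi\Big(\frac{k*(mg)}{m}\Big). \tag{3}$$

**Lemma 2.**

**(a)** Suppose that $g$ is bounded, is not almost everywhere zero, and satisfies $\mathbb E_\theta\{g(X)(L-\hat L_\pi)\}\le-c\,\mathbb E_\theta g^2(X)$ for all $\theta$. Then $\hat L_\pi$ is inadmissible for every $W\in\mathcal W$.

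**(b)** Suppose that $\hat L_\pi$ is inadmissible for some $W\in\mathcal W$. Then there are $c>0$ and a function $g$, not almost everywhere zero, with $\sup_y\int_{B(y,1)}|g|<\infty$, such that

$$c\int\Psi(g)\,\psi\,m\,dx+\int g\,(\Delta\psi)\,m\,dx\le0 \tag{4}$$

whenever $\psi=m_\nu/m$ for a finite measure $\nu\ge0$ and the second integral converges absolutely.

*Proof.* For a competitor $\hat L$, set $g=h'(\hat L)-h'(\hat L_\pi)$. Then

$$W(L,\hat L)-W(L,\hat L_\pi)=g\,(L-\hat L_\pi)+W(\hat L_\pi,\hat L). \tag{5}$$

As a function of $g$, the last term vanishes at zero together with its derivative, and its second derivative is $-1/h''(\hat L)>0$. By Lemma 1(c), there is $\epsilon_0>0$ such that, uniformly in $x$, every value $|g|\le\epsilon_0$ can be attained and $W(\hat L_\pi,\hat L)\asymp g^2$ on this range. Under the hypothesis of (a), the estimator defined by $h'(\hat L)=h'(\hat L_\pi)+\epsilon g$ therefore dominates $\hat L_\pi$ for small $\epsilon$.

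For (b), let $\hat L$ dominate $\hat L_\pi$. Convexity gives $W(\hat L_\pi,\hat L)\ge c|g|$ for $|g|\ge\epsilon_0$. If $h$ is increasing, $g$ is bounded below. For squared error, $W(\hat L_\pi,\hat L)=g^2/4$. In both cases $W(\hat L_\pi,\hat L)\ge c\Psi(g)$. Both risks are bounded, so we may integrate (5) against $\varphi(x-\theta)\,dx\,\nu(d\theta)$ and apply Fubini's theorem. With (2), this yields (4).

It remains to bound $g$ locally. Take $\|\theta-y\|=K+3$, so that $4\le L\le(2K+4)^2$ for $x\in B(y,1)$. For such $L$ we have $|h'(\hat L)|\le W(L,\hat L)+C$. This is clear for squared error, and otherwise it follows from the concavity bound $W(L,a)\ge h'(a)(L-1)+h(1)-h(L)$. Hence $\int_{B(y,1)}|g|\le C\{1+R(\theta,\hat L)\}\le C$. ∎

## 3 A characterization of admissibility

### 3.1 The differential inequality

By a *solution* of (1) we mean a continuous function, not identically zero, that satisfies (1) in the sense of distributions. No sign or growth condition is imposed. Multiplying $u$ by a constant shows that solvability is unchanged when $m$ is replaced by any $\tilde m\asymp m$.

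Part (a) of the next lemma is a bound of Keller–Osserman type, obtained by the standard test function method (Mitidieri and Pohozaev, 2001).

**Lemma 3.** Let $U\not\equiv0$ be continuous, with $\Delta U+c\,m\Psi(U/m)\le0$ in the sense of distributions.

**(a)** The function $v=\max(-U,0)$ satisfies $\Delta v\ge cv^2/m$, and for all $y$ and $r>0$,

$$v(y)\le Cr^{-d-2}\int_{B(y,2r)}m. \tag{6}$$

**(b)** Inequality (1) has a solution $u$ of constant sign with $|u|\le m$.

*Proof.* (a) The function $v$ is subharmonic, so $\Delta v$ is a nonnegative measure. On the open set $\{v>0\}$ it equals $-\Delta U\ge cv^2/m$. This proves the first claim.

Let $\chi$ be a standard cutoff, equal to one on $B(y,r)$ and supported in $B(y,2r)$, so that $|\Delta\chi^4|\le Cr^{-2}\chi^2$. Then

$$\Big(\int\chi^2v\Big)^2\le\int_{B(y,2r)}m\ \int\frac{\chi^4v^2}{m}\le Cr^{-2}\int_{B(y,2r)}m\ \int\chi^2v .$$

Since $v(y)\le Cr^{-d}\int\chi^2v$, we obtain (6).

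(b) If $v\not\equiv0$, then (6) with $r=1$ gives $v\le Cm$, and $u=-\epsilon v$ works for small $\epsilon$.

Otherwise $U$ is positive and superharmonic. Let $V$ be its convolution with a smooth probability density supported in $B_1$. By (3), $-\Delta V\ge c_1m\Psi(V/m)$ for some $c_1>0$. Fix $\rho$ so large that the first Dirichlet eigenvalue of $-\Delta$ on $B_\rho$ is less than $c_1/2$.

If $V\ge m$ throughout a ball $B(y,\rho)$, then $-\Delta V\ge c_1V/2$ there. Integrating against the first eigenfunction gives a contradiction. So $V(x)<m(x)$ for some $x\in B(y,\rho)$.

For $x'\in B(x,1)$, the value $U(x')$ is at least the average of $U$ over $B(x',\rho+2)$, and this ball contains $B(y,1)$. Hence $V(y)\le CV(x)\le Cm(y)$, with $C$ independent of $y$. It follows that $-\Delta V\ge cV^2/m$, and $u=\epsilon V$ works. ∎

### 3.2 The main result

**Definition 2.** A prior $\pi$ satisfying (B) is *regular* if it has at least one of the following properties.

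**(H)** It is hierarchical: $\pi=\varphi_\tau*\pi_0$ for some $\tau>0$ and some measure $\pi_0$.

**(P)** It varies polynomially: $\pi(B_r)=o(r^{d+2})$ and, for some $N>d$ and $c>0$,

$$\pi(d\theta)\ \ge\ c\,\Big\{\int\langle\theta-\xi\rangle^{-N}\pi(d\xi)\Big\}\,d\theta. \tag{7}$$

**Remark 1.** Property (H) holds for every mixture of normal distributions whose covariance matrices are at least $\tau I_d$, with arbitrary centres and weights. Inequality (7) requires no differentiability. It holds for $\|\theta\|^{-a}$ with $0\le a<d$, and for every density with $\pi(\theta)\le C\langle\theta-\xi\rangle^n\pi(\xi)$ for some $n$. By the mean value inequality, every superharmonic prior density has property (P).

Let $p$ denote the function in braces in (7). It satisfies $p(x)\le C\langle x-y\rangle^Np(y)$ and $m+\|\nabla m\|\le Cp$, while (7) gives $m\ge c\,\varphi*p\ge cp$. Thus (7) by itself implies (B), as well as

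$$m\asymp p,\qquad \pi(d\theta)\ge c\,m(\theta)\,d\theta,\qquad m(x)\le C\langle x-y\rangle^Nm(y). \tag{8}$$

**Theorem 1.** For a regular prior in any dimension, the following are equivalent.

**(a)** $\hat L_\pi$ is admissible for some $W\in\mathcal W$.

**(b)** $\hat L_\pi$ is admissible for every $W\in\mathcal W$.

**(c)** The inequality $\Delta u+u^2/m\le0$ has no nonzero solution on $\mathbb R^d$.

The implication from (a) to (c) requires only (B).

*Proof.* Clearly (b) implies (a).

Suppose that (1) has a solution. By Lemma 3, it has one for which $g=u/m$ is bounded. For $|\alpha|\le2$, Lemma 1 gives $|u\,\partial^\alpha q_\theta|\le C\langle x-\theta\rangle^2\varphi(x-\theta)$. Using cutoffs and dominated convergence, we may therefore test (1) against $q_\theta$. By (2),

$$\mathbb E_\theta\{g\,(L-\hat L_\pi)\}=\int u\,\Delta q_\theta\le-\int\frac{u^2}{m}\,q_\theta=-\mathbb E_\theta g^2 .$$

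By Lemma 2(a), $\hat L_\pi$ is inadmissible for every $W$. Thus (a) implies (c).

Now suppose that (b) fails. Take $g$ from Lemma 2(b), and put $u=mg$ and $F=m\Psi(g)$. We must construct a solution of (1). The idea is to find priors $\nu$ for which $m_\nu/m$ runs through all translates of one kernel. This turns (4) into a pointwise differential inequality.

*Priors with property (H).* Consider the hierarchy $\xi\sim\pi_0$, $\theta|\xi\sim N_d(\xi,\tau I_d)$, and set

$$\lambda=\frac{\tau}{1+\tau},\qquad Y=\xi+\frac{\theta-\xi}{\lambda}.$$

Given $(\xi,x)$, the law of $\theta$ is $N_d(\xi+\lambda(x-\xi),\lambda I_d)$. The law of $Y$ is therefore $N_d(x,sI_d)$ with $s=1/\lambda$, whatever the value of $\xi$. Consequently, for $0\le f\in C_c^\infty$, the measure

$$\nu(d\theta)=\Big\{\int f\Big(\xi+\frac{\theta-\xi}{\lambda}\Big)\varphi_\tau(\theta-\xi)\,\pi_0(d\xi)\Big\}d\theta$$

has marginal exactly $m_\nu=m\cdot(\varphi_s*f)$.

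Since $m$ grows at most exponentially, $\nu$ is finite, (4) applies, and $U=\varphi_s*u$ is smooth. Inequality (4) reads $\int f\,(c\,\varphi_s*F+\Delta U)\le0$. As $f$ is arbitrary,

$$\Delta U\le-c\,\varphi_s*F<0.$$

In particular $U\not\equiv0$, and (3) gives $\Delta U+c\,m\Psi(U/m)\le0$. Lemma 3(b) provides a solution of (1).

*Priors with property (P).* Fix an integer $J$ with $2J>N+d+2$. Let $k$ be the probability density proportional to $\langle x\rangle^{-2J}$, and put $k_t(x)=t^{-d/2}k(x/\sqrt t)$. By (8) and the local bound on $g$, we have $k*m\asymp m$ and $k_t*|u|<\infty$.

Lemma 4 in the Appendix shows that, for every $y$ and all $t\ge t_0$, the function $k_t(\cdot-y)$ agrees with some $m_\nu/m$, together with two derivatives, up to an error $Ct^{-J-2}k_t(\cdot-y)$. After increasing $t_0\ge1$ if necessary, (4) gives

$$c\,k_t*F+(\Delta k_t)*u\ \le\ Ct^{-J-2}\,k_t*|u|\qquad\text{on }\mathbb R^d,\ t\ge t_0. \tag{9}$$

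We first control $k_t*|u|$ for large $t$. Since $|\Delta k_t|\le Ck_t/t$, inequality (9) gives $k_t*F\le Ct^{-1}k_t*|u|$. By Jensen's inequality, the ratio $b=(k_t*|u|)/(k_t*m)$ satisfies $\Psi(b)\le Cb/t$. Hence $b\le C/t$ for large $t$. For fixed $y$, Lemma 1(b) and the growth condition in (P) now give

$$k_t*|u|(y)\le Ct^{-1-d/2}\sum_{j\ge0}2^{-2Jj}\int_{B(y,2^j\sqrt t)}m\ \longrightarrow\ 0\qquad(t\to\infty). \tag{10}$$

Next we integrate (9) in $t$. Let $\tilde k=4J\langle x\rangle^{-2}k$, and define $\tilde k_t$ by the same scaling. Then $\nabla k_t=-x\tilde k_t/(2t)$, so that $\Delta k_t=\partial_t\tilde k_t$. Also $\tilde k_t\le4Jk_t$, and $k_t\le t^Jk$ for $t\ge1$. Integrate (9) over $[t_0,T]$ and let $T\to\infty$. The boundary term at $T$ vanishes by (10), and we obtain

$$H*F\le C\,k*|u|,\qquad\text{where } H=\int_{t_0}^\infty k_t\,dt. \tag{11}$$

If $d\le2$, then $H\equiv\infty$ and (11) is impossible, so (b) cannot fail.

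If $d\ge3$, let $\Gamma$ be the Newtonian kernel, with $-\Delta\Gamma=\delta_0$. Then $H\ge c\langle x\rangle^{2-d}\ge c\,\Gamma*k$. By (11), the function $U=\Gamma*k*F$ satisfies $0<U\le C\,k*|u|$. It is smooth because $|\partial^\alpha k|\le C_\alpha k$. Applying (3) to $|g|$,

$$-\Delta U=k*F\ge c\,m\,\Psi\Big(\frac{k*|u|}{m}\Big)\ge c\,m\,\Psi(U/m).$$

Lemma 3(b) again provides a solution of (1). ∎

## 4 Explicit tests

For $d\ge3$, define

$$I(m)=\int\frac{dx}{\langle x\rangle^{2d-4}\,m(x)},\qquad I^*(m)=\sup_y\ \langle y\rangle^{d-2}\int\frac{dx}{\|x-y\|^{d-2}\,\langle x\rangle^{2d-4}\,m(x)}.$$

Fatou's lemma gives $I\le I^*$.

We use the following result of Grigor'yan, Sun and Verbitsky (2020, Proposition 3.4 of the arXiv version), which builds on Kalton and Verbitsky (1999). For a Radon measure $\sigma$ on $\mathbb R^d$ with $d\ge3$, the inequality $u\ge\Gamma*(u^2\sigma)$ has a positive solution $u\not\equiv\infty$ if and only if $\Gamma*(\gamma^2\sigma)\le C\gamma$, where $\gamma(x)=\langle x\rangle^{2-d}$.

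With $\sigma=dx/m$, it follows that

$$(1)\text{ has a nonnegative solution}\iff I^*(m)<\infty. \tag{12}$$

Indeed, a nonnegative solution is positive and satisfies the integral inequality, by the Riesz decomposition. Conversely, if $I^*<\infty$, a small multiple of $\Gamma*(\gamma^2/m)$ solves (1).

**Theorem 2.** Let $\pi$ be regular and $W\in\mathcal W$.

**(a)** Suppose that $\pi(B_r)=o(r^{d+2})$. If $d\le2$, then $\hat L_\pi$ is admissible. If $d\ge3$, it is admissible if and only if $I^*(m)=\infty$. When $m\ge c\langle x\rangle^{4-d}$, one may replace $I^*$ by $I$.

**(b)** If $d\ge3$ and $\pi$ is spherically symmetric, then $\hat L_\pi$ is admissible if and only if

$$\int_1^\infty\frac{dr}{r^{d-3}\,m(r)}=\infty .$$

**(c)** If $d\ge3$ and $\pi$ is any superharmonic prior density, then $\hat L_\pi$ is admissible if and only if

$$\int_1^\infty\frac{r^3}{\pi(B_r)}\,dr=\infty .$$

*Proof.* (a) Letting $r\to\infty$ in (6) shows that every solution of (1) is nonnegative. For $d\le2$, a nonnegative superharmonic function is constant, so (1) has no solution. For $d\ge3$, apply (12) and Theorem 1.

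For the last statement, split the integral defining $I^*$ at $\|x-y\|=\langle y\rangle/2$. The outer part contributes at most $2^{d-2}I$. On the inner part $\langle x\rangle\asymp\langle y\rangle$, so if $m\ge c\langle x\rangle^{4-d}$ its contribution is at most $C\langle y\rangle^{d-2}\langle y\rangle^{-d}\langle y\rangle^2=C$.

(b) The stated integral converges exactly when $I<\infty$. By Newton's theorem, the integral defining $I^*$ is at most $\|y\|^{2-d}I$, and it is locally bounded in $y$ when $I<\infty$. So $I<\infty$ if and only if $I^*<\infty$. In view of (12), it remains to show that a solution taking a negative value also forces $I<\infty$.

Average its negative part over rotations and mollify radially. By Lemma 3(a) and Jensen's inequality, we get a smooth radial function $v\not\equiv0$ with $0\le v\le Cm$ and $\Delta v\ge c_1v^2/m$. It is nondecreasing in $r$. Choose $r_1\ge1$ with $v(r_1)>0$, and solve

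$$(r^{d-1}w')'=c_1r^{d-1}w^2/m,\qquad w(r_1)=v(r_1)/2,\quad w'(r_1)=0.$$

As long as $w\le v$, the quantity $r^{d-1}(v-w)'$ is nonnegative and nondecreasing. Hence $w$ exists for all $r\ge r_1$, and $w<v\le Cm$. Since $w'\ge0$, the equation gives $w''\le Cw$, and so $w'\le Cw$. Dividing the equation by $r^{d-1}w^2$ and integrating by parts,

$$c_1\int_{r_1}^R\frac{dr}{m}=\frac{w'(R)}{w(R)^2}+\int_{r_1}^R\Big(\frac{2w'}{w}+\frac{d-1}{r}\Big)\frac{w'}{w^2}\,dr\le\frac{C}{w(r_1)} .$$

Thus $\int^\infty dr/m<\infty$, which implies $I<\infty$ because $d\ge3$.

(c) The prior has property (P), and $m$ is superharmonic. Put $V(r)=\int_{B_r}m$. The mean value inequality gives $m\ge cV(r)/r^d$ on $B_r$. Together with the Cauchy–Schwarz inequality, this yields $\int_{B_r\setminus B_{r/2}}m^{-1}\asymp r^{2d}/V(r)$.

So $I<\infty$ exactly when $\sum_j2^{4j}/V(2^j)<\infty$. By Lemma 1(b), this is equivalent to convergence of the stated integral. In that case $V(r)\ge cr^4$ for $r\ge1$, so $m\ge c\langle x\rangle^{4-d}$. The result follows from (a) and $I\le I^*$. ∎

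### 4.1 Examples

The conclusions below hold for every $W\in\mathcal W$. In Examples 1 to 3, $d\ge3$.

**Example 1** (Power priors). For $\pi(\theta)=\|\theta\|^{-a}$ with $0\le a<d$, we have $m\asymp\langle x\rangle^{-a}$. The posterior variance is admissible if and only if $a\ge d-4$, whereas the posterior mean is admissible if and only if $a\ge d-2$. The case $a=0$ shows that Johnstone's threshold $d=4$ is the same throughout $\mathcal W$. This answers the question of Allard and Marchand (2023) for these losses. At the boundary, the prior $\langle\theta\rangle^{4-d}\log^b(e+\|\theta\|)$ gives admissibility if and only if $b\le1$.

**Example 2** (Random effects with covariates). Let $\theta|\beta,A\sim N_d(Z\beta,AI_d)$, where $Z$ is a $d\times k$ matrix of rank $k\le d-3$, and put flat priors on $\beta$ and $A$. The resulting prior is proportional to $\|\theta_\perp\|^{2-d+k}$, where $\theta_\perp$ is the component orthogonal to the columns of $Z$. It is superharmonic, and $\pi(B_r)\propto r^{k+2}$. The posterior variance is therefore admissible if and only if $k\le2$, whatever the value of $d$.

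**Example 3** (One coordinate can restore admissibility). Let $d=k+1$. Give $k$ coordinates the flat prior, and the last one an independent Student prior with $n$ degrees of freedom. Property (P) holds, and $m\asymp\langle x_d\rangle^{-n-1}$. If $k\le n+4$, then $I=\infty$. Otherwise $I<\infty$ and $m\ge c\langle x\rangle^{4-d}$. Hence

$$\hat L_\pi\text{ is admissible}\iff k\le n+4 .$$

For $k\ge5$, the report $k$ for the flat coordinates alone is inadmissible. Adding one independent coordinate can nevertheless make the report of the total loss admissible. This cannot happen in point estimation, where an improvement on some coordinates improves the total risk. More generally, under the hypothesis of Theorem 2(a), the bound $m\le C\langle x\rangle^{4-d}$ on a single open cone implies admissibility.

**Example 4** (Improvement by expansion). Positive solutions of (1) lower the reported loss, and negative solutions raise it. The prior $\pi(\theta)=e^{\theta_1}$ has property (H) and $I=\infty$, yet $u=-m$ solves (1). So the growth condition in Theorem 2(a) cannot be omitted, and solutions of both signs are needed in Theorem 1.

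## 5 Priors that are not regular

Without regularity, $I^*(m)<\infty$ still implies inadmissibility for $d\ge3$, by (12) and Theorem 1. In the other direction we have a growth condition. It is in the spirit of Lele (1993), and the prior need not have a density. By Example 1, the power of the logarithm cannot be increased.

**Theorem 3.** If $\pi$ satisfies (B) and $\pi(B_r)=O(r^4\log r)$, then $\hat L_\pi$ is admissible for every $W\in\mathcal W$.

*Proof.* Suppose not, and take $g$ from Lemma 2(b). For large $R$, put

$$f(x)=\frac1{1+\|x/R\|^6},\qquad \ell=\log f,\qquad w(x)=\min\{1,\langle x\rangle/R\}^4 .$$

Then $\|\nabla\ell\|\le Cw/R$, $\|\nabla^2\ell\|\le Cw/R^2$ and $\int fm\le CR^4\log R$.

Let $\nu$ be the image of the finite measure $fe^{\|\nabla\ell\|^2/2}\pi$ under the map $\theta\mapsto\theta+\nabla\ell(\theta)$. Completing the square gives

$$\psi(x)=\frac{m_\nu(x)}{m(x)}=f(x)\int e^{-\varrho(x,\theta)}q_\theta(x)\,\pi(d\theta),$$

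where $\varrho(x,\theta)=\ell(x)-\ell(\theta)-\nabla\ell(\theta)\cdot(x-\theta)$. For $|\alpha|\le2$,

$$|\varrho|\le C\|x-\theta\|,\qquad|\partial_x^\alpha\varrho|\le CR^{-2}w(x)\langle x-\theta\rangle^6,\qquad|\partial^\alpha q_\theta|\le C\langle x-\theta\rangle^2q_\theta .$$

By Lemma 1(a), $\psi/f-1$ and its first two derivatives are therefore bounded by $CR^{-2}w$. For large $R$, it follows that $\psi\ge f/2$ and $|\Delta\psi|\le CR^{-2}wf$.

Write $G=\Psi(|g|)$ and $Q(R)=\int fGm$. Inequality (4) gives $Q\le CR^{-2}\int wf|g|m<\infty$. Insert $|g|\le2G+\sqrt{2G}$, absorb the first term on the left, and apply the Cauchy–Schwarz inequality to the second. Since $w^2\le C(1-f)+CR^{-8}$ and $R\,\partial_Rf=6f(1-f)$, we obtain

$$Q^2\le C\log R\int w^2fGm\le C\log R\,\big(RQ'+R^{-8}Q\big).$$

The function $Q$ is positive and increasing, so the last term can be absorbed for large $R$. This leaves $(-1/Q)'\ge c/(R\log R)$. The left side has a finite integral at infinity and the right side does not, which is a contradiction. ∎

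Brown's criterion depends only on the order of magnitude of $m$. The next result shows that, under (B) alone, no criterion of that kind exists for loss estimation.

**Theorem 4.** Let $d=6$, and let $\mathcal C_\sigma$ be the Cauchy distribution with scale $\sigma$. Put

$$\pi_1=(\text{Lebesgue measure on }\mathbb R^5)\otimes\mathcal C_\sigma,\qquad \pi_2=(\text{counting measure on }\mathbb Z^5)\otimes\mathcal C_\sigma .$$

Both priors satisfy (B), $|m_{\pi_2}/m_{\pi_1}-1|<3\times10^{-8}$ everywhere, and (1) has no solution for either marginal. For large $\sigma$ and every $W\in\mathcal W$, $\hat L_{\pi_1}$ is admissible and $\hat L_{\pi_2}$ is inadmissible.

*Proof.* Write $X=(Y,Z)$ and $\theta=(\eta,\zeta)$, with $Y,\eta\in\mathbb R^5$. Let $\omega=6.283\ldots$ be the period of the cosine, and let $\kappa=e^{-\omega^2/2}<2.7\times10^{-9}$. The two marginals are $b(z)$ and $a(y)b(z)$, where by Poisson summation

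$$a(y)=\sum_{n\in\mathbb Z^5}\varphi(y-n)=\prod_{j=1}^5\Big(1+2\sum_{l\ge1}\kappa^{l^2}\cos l\omega y_j\Big).$$

The prior $\pi_1$ is covered by Example 3, with five flat coordinates and one degree of freedom. Together with the formula for $a$, this proves everything except the inadmissibility of $\hat L_{\pi_2}$.

*Reduction to five dimensions.* Take $g=u(y)/a(y)$, with $u$ and its derivatives bounded. The difference $L-\hat L_{\pi_2}$ is the sum of a term in $(Y,\eta)$ and a term in $(Z,\zeta)$. Applying (2) to each term and integrating by parts,

$$\mathbb E_\theta\{g\,(L-\hat L_{\pi_2})\}=\mathbb E_\eta\frac{\Delta u}{a}+\mathbb E_\eta g\ \mathbb E_\zeta\frac{b''}{b}\le\mathbb E_\eta\frac{\Delta u}{a}+\frac{2}{\sigma^2}|\mathbb E_\eta g|. \tag{13}$$

Here we used $|b''|\le2b/\sigma^2$, which $b$ inherits from the Cauchy density.

For $R\ge1$, put

$$f(y)=\frac1{R^2+\|y\|^2},\qquad S(\eta)=\sum_{j=1}^5(1-\cos\omega\eta_j)\asymp\operatorname{dist}(\eta,\mathbb Z^5)^2 .$$

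We shall choose $R$ and $u$, independently of $\sigma$, so that at every $\eta$,

$$\mathbb E_\eta\frac{\Delta u}{a}\le-c\,(Sf+f^2),\qquad|\mathbb E_\eta g|\le C(Sf+f^2),\qquad\mathbb E_\eta g^2\le Cf^2. \tag{14}$$

For large $\sigma$, (13) and Lemma 2(a) then complete the proof.

*Construction of $u$.* We use a two-scale expansion of the kind familiar in periodic homogenization (Bensoussan, Lions and Papanicolaou, 1978). Note that

$$\Delta f\le-2f^2,\qquad|\partial^\alpha f|\le C_\alpha f^{1+|\alpha|/2},\qquad f(y)\le C\langle y-\eta\rangle^2f(\eta).$$

The constants here, and in the $O(\cdot)$ terms below, do not depend on $R$. Put $c_j=\kappa^{-1}\cos\omega y_j$, $s_j=\kappa^{-1}\sin\omega y_j$ and

$$F=\sum_{j=1}^5\Big\{(1-c_j)f-\omega s_j\,\partial_jf-\frac{\omega^2}{2}(1-c_j)\,\partial_j^2f\Big\}.$$

The functions $a(1-c_j)$ and $as_j$ have mean zero on the unit cube. We can therefore solve the following equations in turn, for smooth periodic functions of mean zero:

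$$\Delta p_0=-a\sum_j(1-c_j),\qquad\Delta p_j=\omega as_j-2\partial_jp_0,$$

$$\Delta p_{ij}=\delta_{ij}\Big\{\frac{\omega^2}{2}a(1-c_j)-p_0\Big\}-2\partial_ip_j .$$

Under $y\mapsto-y$, the function $p_0$ is even and $p_1,\dots,p_5$ are odd. Set

$$u=p_0f+\sum_jp_j\,\partial_jf+\sum_{i,j}p_{ij}\,\partial_i\partial_jf .$$

Then $\Delta u=-aF+O(f^{5/2})$ and $|g|\le Cf$. The latter gives the third bound in (14).

*The first bound in (14).* For a standard normal variable $T$, the expectations of $e^{i\omega T}$, $Te^{i\omega T}$ and $T^2e^{i\omega T}$ are $\kappa$, $i\omega\kappa$ and $(1-\omega^2)\kappa$. Expanding about $\eta$ gives, with errors $O(f^{5/2})$,

$$\begin{aligned}
\mathbb E_\eta\{(1-c_j)f\}&=(1-\cos\omega\eta_j)\big(f+\tfrac12\Delta f\big)+\omega\sin(\omega\eta_j)\,\partial_jf+\tfrac{\omega^2}{2}\cos(\omega\eta_j)\,\partial_j^2f,\\
\mathbb E_\eta\{s_j\,\partial_jf\}&=\sin(\omega\eta_j)\,\partial_jf+\omega\cos(\omega\eta_j)\,\partial_j^2f,\\
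\mathbb E_\eta\{(1-c_j)\,\partial_j^2f\}&=(1-\cos\omega\eta_j)\,\partial_j^2f .
\end{aligned}$$

Therefore

$$-\mathbb E_\eta\frac{\Delta u}{a}=S\big(f+\tfrac12\Delta f\big)-\frac{\omega^2}{2}\Delta f+O(f^{5/2}).$$

Since $2f^2\le-\Delta f\le10f^2$ and $f\le R^{-2}$, the first bound holds for large $R$.

*The second bound in (14).* A first-order expansion gives $\mathbb E_\eta g=A_0f+\sum_{j=1}^5A_j\,\partial_jf+O(f^2)$, where

$$A_0(\eta)=\mathbb E_\eta\frac{p_0(Y)}{a(Y)},\qquad A_j(\eta)=\mathbb E_\eta\frac{(Y_j-\eta_j)p_0(Y)+p_j(Y)}{a(Y)} .$$

These functions are smooth and periodic, $A_0$ is even, and $A_1,\dots,A_5$ are odd. Because $a$ is the periodization of $\varphi$, we have $A_0(0)=\int_{[0,1]^5}p_0=0$. Hence $|A_0|\le CS$ and $|A_j|\le C\sqrt S$. The bound follows from $\sqrt S\,f^{3/2}\le Sf+f^2$. ∎

## 6 Concluding remarks

For regular priors, admissibility of the posterior variance is decided by one semilinear inequality, which depends only on the order of magnitude of the marginal. The choice of second-stage loss within $\mathcal W$ plays no role.

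Three questions remain open. For priors that are not regular, there is a gap between Theorem 3 and the necessary condition of Theorem 1, and Theorem 4 shows that closing it requires finer information than the size of $m$. Our arguments rest on identity (2), so they do not cover a first-stage estimator derived from a different prior. For the same reason, they do not cover second-stage losses whose Bayes estimator differs from $\mathbb E(L|x)$, such as the squared log error considered by Allard and Marchand (2023).

## Appendix

### A.1 Proof of Lemma 1

The first bound in (a) follows by integrating $\nabla\log m$ along a segment. It gives

$$\mathbb E\big(e^{t\cdot(\theta-x)}\,|\,x\big)=e^{\|t\|^2/2}\,\frac{m(x+t)}{m(x)}\le e^{\|t\|^2/2+K\|t\|}.$$

This bounds all exponential moments uniformly in $x$. It also bounds $\partial^\alpha m/m$, which is the posterior expectation of a polynomial in $\theta-x$.

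Choose $r_0\ge1$ with $\mathbb P(\theta\in B(x,r_0)\,|\,x)\ge1/2$ for all $x$. Since $\varphi\asymp1$ on $B_{r_0}$, we get $\pi(B(x,r_0))\asymp m(x)$. Integration over $x\in B_r$ gives the rest of (b).

For any unit vector $e$, both $B(x,r_0)$ and $B(x+3r_0e,r_0)$ have posterior probability at least $c$, by (a) and (b). Hence $cI_d\preceq\operatorname{Cov}(\theta|x)\preceq CI_d$, and $c\le\hat L_\pi\le C$.

This covariance matrix is the Jacobian of $\hat\theta_\pi$. So $\|\hat\theta_\pi(x)-\hat\theta_\pi(x')\|\ge c\|x-x'\|$, and $\mathbb P_\theta(L\le\epsilon)\le C\epsilon^{d/2}$. Also $L\le(K+\|X-\theta\|)^2$. Since $W(L,\hat L_\pi)\le C(1+L^2+|\log L|)$, the risk is bounded. ∎

### A.2 Priors with a prescribed marginal

**Lemma 4.** Suppose that (7) holds, and let $k_t$ be as in the proof of Theorem 1. For every $A>0$, there are $t_0$ and $C$ with the following property. For $t\ge t_0$, $y\in\mathbb R^d$ and $f=k_t(\cdot-y)$, some finite measure $\nu\ge0$ satisfies

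$$\big|\partial^\alpha(m_\nu/m-f)\big|\le Ct^{-A}f\quad\text{on }\mathbb R^d,\qquad|\alpha|\le2 .$$

*Proof.* Uniformly in $y$ and $t\ge1$,

$$|\partial^\beta f|\le C_\beta t^{-|\beta|/2}f,\qquad f(\theta)\le C\langle x-\theta\rangle^{2J}f(x).$$

Put $\epsilon=t^{-1/(4d+4)}$, and fix an integer $n\ge\max\{3,(4d+4)A\}$. Choose $\chi\in C_c^\infty(B_1)$ with integral one and vanishing moments of orders $1,\dots,n-1$, and let $\chi_\epsilon=\epsilon^{-d}\chi(\cdot/\epsilon)$. Expanding $z^\beta$ in Hermite polynomials gives $z^\beta\varphi(z)=D_\beta\varphi(z)$, where $D_\beta$ is a differential operator of order $|\beta|$ with constant coefficients. Define

$$\nu=f\pi+\sum_{0<|\beta|<n}\frac1{\beta!}\,(D_\beta\chi_\epsilon)*\big\{(\partial^\beta f)\,\pi\big\}.$$

Each term in the sum has a density whose absolute value at $\theta$ is at most

$$C\epsilon^{-d-|\beta|}\,t^{-|\beta|/2}f(\theta)\,\pi(B(\theta,1))\le Ct^{-1/4}f(\theta)\,m(\theta).$$

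By (8), $0\le\nu\le2f\pi$ for large $t$. The measure $\nu$ is finite because $2J>N$.

Next, $\varphi*D_\beta\chi_\epsilon=(z^\beta\varphi)*\chi_\epsilon$. By the moment conditions, this function and its first two derivatives differ from those of $z^\beta\varphi$ by at most $C\epsilon^ne^{-\|z\|^2/4}$. Replacing it by $z^\beta\varphi$ turns $m_\nu(x)$ into

$$\int\Big\{\sum_{|\beta|<n}\frac{\partial^\beta f(\theta)}{\beta!}(x-\theta)^\beta\Big\}\varphi(x-\theta)\,\pi(d\theta).$$

The Taylor polynomial in braces and its first two $x$-derivatives differ from those of $f(x)$ by at most $Ct^{-n/2}\langle x-\theta\rangle^{n+2J}f(x)$. Combining the two errors and using (8), we obtain for $|\alpha|\le2$

$$|\partial^\alpha(m_\nu-fm)(x)|\le C\epsilon^nf(x)\int e^{-\|x-\theta\|^2/8}\,\pi(d\theta)\le Ct^{-A}f(x)\,m(x).$$

Division by $m$, together with Lemma 1(a), gives the result. ∎
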